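# Dithered Muon: Additive Noise Cannot Make the Matrix Sign Unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

StoSignSGD repairs SignSGD by adding uniform noise inside the sign, which makes the expected update exactly proportional to the gradient. We ask whether some noise does the same for the matrix sign used by Muon. The answer is no for every shape except vectors of length at most three, whatever the law of the noise. The obstruction for matrices is a positivity property: the square of Cayley's determinantal differential operator maps the nuclear norm to a strictly positive function. We then determine the cost in non-smooth stochastic convex optimization. For $m\times n$ matrices with $n\ge m+3$, the best rate over all noise laws and bounded step-size schedules is $\Theta(T^{-1/3})$. For $m\le n\le m+2$ it is $\widetilde\Theta(\min\{T^{-1/3},n^{3/2}T^{-1/2}\})$. All constants are independent of the shape. In contrast, two matrix signs per step give an exactly unbiased operator and the rate $T^{-1/2}$.

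## 1 Introduction

SignSGD can fail on convex Lipschitz functions (Karimireddy et al., 2019). The StoSignSGD method of Yu et al. (2026) restores the optimal rate $T^{-1/2}$ by means of the identity
$$\mathbb E\,\mathrm{sign}(x+u)=x,\qquad |x|\le1,\quad u\sim\mathrm{Unif}[-1,1].\tag{1}$$
Once the gradient has been normalized, the noise is drawn without looking at it, and one sign is taken per step.

Muon (Jordan et al., 2024) replaces the entrywise sign with the matrix sign, and it fails on the same function class (Parshakova et al., 2026; Lai et al., 2026). This raises a question: *which random matrix plays the role of $u$ in (1)?* Large Gaussian noise makes the mean update linear up to a higher-order remainder (Xie, 2026; Chen et al., 2026). The same is true for scalars, where switching to the uniform law removes the remainder. Results on Gaussian noise therefore leave the question open.

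We answer it for all noise laws, with no assumption on symmetry, moments or density.

- **Exact unbiasedness.** An analogue of (1) exists only for the shapes $1\times1$, $1\times2$, $1\times3$ and their transposes (Theorem 1).
- **Approximate unbiasedness.** Relative bias $b$ forces the signal to shrink by a factor of order $\sqrt b$, and this is attained. The only exception concerns nearly square matrices, for which a factor of about $n^{-3/2}$ can also be retained (Theorem 2).
- **Optimization.** We prove upper and lower bounds on the best convergence rate. They match up to a constant, or up to the square root of a logarithm for nearly square matrices (Theorems 3 and 4).

Earlier work is discussed in Appendix A.

## 2 The Algorithm and Theoretical Results

### 2.1 Preliminaries

**Notations.** Matrices are real and of size $m\times n$, with $m\le n$ and $\nu=n-m$. Singular values are $\sigma_1\ge\dots\ge\sigma_m$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mathcal B=\{X:\|X\|\le1\}$. For a thin singular value decomposition $X=U\Sigma V^\top$ with $U\in O(m)$, put $\mathrm{msign}(X)=UV^\top$. At rank-deficient $X$ we fix any measurable choice. Thus $\mathrm{msign}(X)$ always has orthonormal rows and is a subgradient of the nuclear norm at $X$. The letters $c,C$ denote positive universal constants that may change from line to line.

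**Problem setup and assumptions.** We minimize $f$ over a set $\mathcal X$, with both the domain and the gradients normalized in operator norm.

**Assumption 1 (Convexity).** The function $f:\mathbb R^{m\times n}\to\mathbb R$ is convex, and $\mathcal X\subseteq\mathcal B$ is closed, convex and contains $0$. We write $f^*=\min_{\mathcal X}f$.

**Assumption 2 (Spectral Lipschitzness).** Queried at $W_t$, the oracle returns $G_t\in\mathcal B$ whose conditional mean given the past lies in $\partial f(W_t)$.

Under these assumptions the natural unit for $f-f^*$ is $m$.

### 2.2 Stochastic Matrix Sign Operator

**Definition 1 (Dither).** A *dither* is a random matrix $N$ whose law does not depend on the input $X$. Its *response* is $\Phi(X)=\mathbb E\,\mathrm{msign}(X+N)$. It has *gain* $a>0$ and *bias* $b\ge0$ if
$$\|\Phi(X)-aX\|_*\le abm\qquad\text{for all }X\in\mathcal B.$$

In this language, (1) gives a scalar dither with gain $1$ and bias $0$.

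**Theorem 1.** *A dither with positive gain and zero bias exists if and only if $m=1$ and $n\le3$. For every other shape, that is, whenever $mn\ge4$, no response is affine on any nonempty open set.*

The response is a gradient of an average of translates of the nuclear norm. If it were affine, every fourth derivative of that average would vanish. We show, however, that for $m\ge2$
$$\Big(\frac{\partial^2}{\partial X_{11}\partial X_{22}}-\frac{\partial^2}{\partial X_{12}\partial X_{21}}\Big)^2\|X\|_*>0$$
in the sense of distributions. Averaging cannot cancel a positive quantity. The proof is in Appendix B.1.

The obstruction disappears if the noise may depend on the input.

**Proposition 1.** *For $X\in\mathcal B$ and $u\sim\mathrm{Unif}[-1,1]$, we have $\mathbb E\,\mathrm{msign}(X+u\,\mathrm{msign}(X))=X$.*

*Proof.* Almost surely the output is $U\,\mathrm{diag}(\mathrm{sign}(\sigma_i+u))V^\top$. Apply (1). ∎

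### 2.3 Bias–Gain Theory

A wider dither has less bias but also less gain. The next theorem, proved in Appendix B.2, gives the optimal trade-off.

**Theorem 2.** *Let $mn\ge4$.*

*(i) Every dither with gain $a$ and bias $b\le c$ satisfies*
$$a\le C\sqrt b\quad\text{if }\nu\ge3,\qquad\qquad a\le C\big(\sqrt b+n^{-3/2}\big)\quad\text{if }\nu\le2.$$

*(ii) For every $b\in(0,1]$, some dither has bias $b$ and gain at least $c\sqrt b$. If $\nu\le2$, some dither has bias $b$ and gain at least $c\,n^{-3/2}/\sqrt{\min\{n,\log(2n/b)\}}$.*

The threshold at $\nu=2$ comes from Theorem 1. A dither with $m-1$ huge singular values leaves only a $1\times(\nu+1)$ block free to respond to the input. That block admits an unbiased dither exactly when $\nu+1\le3$.

### 2.4 Convex Theory

> **Algorithm 1: Dithered Muon**
>
> **Input:** a dither $N$, deterministic step sizes $\eta_t\in[0,2]$, and $W_1=0$.
>
> **For** $t=1,2,\dots$: get $G_t$ at $W_t$, draw an independent copy $N_t$ of $N$, and set
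> $$W_{t+1}=\Pi_{\mathcal X}\big[W_t-\eta_t\,\mathrm{msign}(G_t+N_t)\big].$$

Here $\Pi_{\mathcal X}$ is the Frobenius projection, and the cap on $\eta_t$ is the diameter of $\mathcal B$. This is the matrix counterpart of the convex algorithm of Yu et al. (2026), with the normalization level fixed at the gradient bound.

**Theorem 3.** *Under Assumptions 1 and 2, a dither with gain $a$ and bias $b$, used with $\eta_t=T^{-1/2}$, ensures*
$$\frac1T\sum_{t=1}^T\mathbb E[f(W_t)-f^*]\le m\Big(\frac1{a\sqrt T}+2b\Big).$$
*For $mn\ge4$, a suitable dither makes this at most $CmT^{-1/3}$. If also $\nu\le2$, another makes it at most $Cm\sqrt{n^3\min\{n,\log(2nT)\}/T}$.*

The lower bound needs only linear objectives. It holds for each iterate, and hence for every deterministic weighted average of the iterates.

**Theorem 4.** *Let $mn\ge4$ and fix any dither.*

*(i) For every $T$ and every schedule in Algorithm 1, there is a linear instance of Assumptions 1 and 2 such that, for all $t\le T$,*
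$$\mathbb E[f(W_t)-f^*]\ge cm\cdot\begin{cases}T^{-1/3},&\nu\ge3,\\ \min\{T^{-1/3},\,n^{3/2}T^{-1/2}\},&\nu\le2.\end{cases}$$

*(ii) There is a linear instance on which $\inf_{t\ge1}\mathbb E[f(W_t)-f^*]>0$ for every schedule.*

The proofs are in Appendices B.3 and B.4.

**Remark 1.** By (ii), no fixed dither makes Algorithm 1 converge on all instances. By (i), tuning the dither to the horizon cannot beat $T^{-1/3}$, even for square matrices, until $T$ is of order $n^9$. The proof of Theorem 3 also applies to the operator of Proposition 1, with $a=1$ and $b=0$. A second matrix sign therefore improves the bound to $m/\sqrt T$ for every shape.

## 3 Conclusion

The identity behind StoSignSGD extends to normalized vectors in two and three dimensions, and to no larger shape. For matrices, additive noise trades bias against gain, and the best trade-off gives the rate $T^{-1/3}$ outside the nearly square regime described above. Theorem 4 concerns identically distributed dithers without momentum. It does not cover noise laws that adapt during the run, and a factor $\sqrt{\log(nT)}$ remains open when $\nu\le2$.

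## A Related Work

**Stochastic signs.** Identity (1) is classical in quantization. Its uses in optimization include Jin et al. (2020) and Yu et al. (2026). Tang et al. (2024) compare scalar noise laws through their bias and variance. Unbiased randomization of singular values appears in Wang et al. (2018), and Proposition 1 is an elementary variant of that idea.

**Muon with noise or non-smooth losses.** The closest results are the Gaussian mean-update expansions of Xie (2026) and Chen et al. (2026, Proposition 3.1). The latter bounds the remainder by a cubic term with a dimension-dependent constant. Theorem 2 optimizes over all laws, has universal constants, and includes a converse. Parshakova et al. (2026) and Lai et al. (2026) restore convergence by other means, including error feedback and modified momentum. Jiang et al. (2026) perturb the *cumulative* gradient before taking its matrix sign. Their method does not need a linear response and lies outside Algorithm 1.

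**Tools.** The vector case of Theorem 1 belongs to classical potential theory, and we claim no novelty for it. Chafaï et al. (2022) discuss Riesz potentials under quadratic confinement, including the role of the sphere in $\mathbb R^3$ and sign obstructions from iterated Laplacians. Hofbauer and Sandholm (2002) use signs of higher derivatives to show that certain choice maps on the simplex are not randomly perturbed maximizers. Caracciolo et al. (2013) survey identities for Cayley's operator; Lemma 5 is of that type and is proved directly. The formula for the first Laplacian in Lemma 6 is known, for example from the divergence formula of Candès et al. (2013).

## B Analysis for Dithered Muon

Write $h=\|\cdot\|_*$ and $F(X)=\mathbb E[h(X+N)-h(N)]$. The integrand is bounded in absolute value by $h(X)$. Hence $F$ is finite, convex and Lipschitz, and $\Phi(X)\in\partial F(X)$. For a test function $\varphi$ and a homogeneous constant-coefficient operator $\mathcal P$ of positive order, Fubini's theorem gives
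$$\int F\,\mathcal P\varphi=\mathbb E\int h(X+N)\,\mathcal P\varphi(X)\,dX.\tag{2}$$

For rows $I=\{i<j\}$ and columns $J=\{k<l\}$, let $\Omega_{IJ}=\partial_{ik}\partial_{jl}-\partial_{il}\partial_{jk}$. Put
$$\mathcal D=\sum_{I,J}\Omega_{IJ}^2,\qquad s_k=\sum_i\sigma_i^{-k},\qquad p_k=\sum_{i<j}(\sigma_i+\sigma_j)^{-k}.$$
Lemmas 5 and 6 in Appendix B.5 establish the following distributional identities, where $K$ is a locally integrable function:
$$\mathcal Dh=K,\qquad K\ge\tbinom{\nu+2}{2}p_3,\qquad K\ge p_1^3/m^2,\tag{3}$$
$$\Delta h=\nu s_1+2p_1\ \ (\nu\ge1),\qquad\Delta^2h=4p_3-\nu(\nu-2)s_3\ \ (\nu\ge3).\tag{4}$$

### B.1 Proof of Theorem 1

**Existence.** For $k\le3$, let $\xi\in\mathbb R^k$ consist of the first $k$ coordinates of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\langle\theta,\xi\rangle\sim\mathrm{Unif}[-1,1]$ for every unit vector $\theta\in\mathbb R^k$. Thus, for $|x|\le1$,
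$$\mathbb E|\langle\theta,x+\xi\rangle|=\tfrac12\big(1+\langle\theta,x\rangle^2\big).$$
Averaging over uniform $\theta$ and differentiating in $x$ gives
$$\mathbb E\frac{x+\xi}{|x+\xi|}=\alpha_kx\quad(|x|\le1),\qquad\alpha_k=\frac1{k\,\mathbb E|\theta_1|}.\tag{5}$$
The gains are $\alpha_1=1$, $\alpha_2=\pi/4$ and $\alpha_3=2/3$.

**Non-existence.** Suppose $\Phi$ is affine on an open set, and let $\varphi\ge0$ be a nonzero test function supported there. The left side of (2) then vanishes for every $\mathcal P$ of order four. If $m\ge2$, take $\mathcal P=\mathcal D$; the right side is positive by (3). If $m=1$ and $n\ge4$, take $\mathcal P=\Delta^2$; now $p_3=0$, and the right side is negative by (4). ∎

### B.2 Proof of Theorem 2

#### B.2.1 Upper bound on the gain

We first construct a test function. Let $Z$ have independent standard Gaussian entries. Its singular values all lie within $\sqrt m+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). In particular,
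$$\mathbb E\|Z\|^2\le Cn,\qquad\mathbb E\|ZZ^\top-nI\|^2\le Cmn.$$

Let $\rho_v$ be the density of $\sqrt vZ$, and set $v_0=1/(300n)$. Define $\rho=\int\rho_v\,\omega(v)\,dv$, where $\omega$ is the symmetric triangular density on $[v_0,3v_0]$. Each of these $\rho_v$ has mass at most $2e^{-9n/2}$ outside $\mathcal B/2$.

Let $\chi$ be the convolution of the indicator of $\frac34\mathcal B$ with a product mollifier supported on entries of size at most $1/(4n)$. Then $0\le\chi\le1$, $\chi=1$ on $\mathcal B/2$, and $\chi=0$ outside $\mathcal B$. Its partial derivatives of order $k\le3$ are bounded by $(Cn)^k$.

**Lemma 1.** *For a dither with gain $a$ and bias $b\le c$,*
$$\int F\,\Delta(\chi\rho)\ge\frac{amn}2,\qquad\Big|\int F\,\Delta^2(\chi\rho)\Big|\le Cab\,mn^2,\qquad\Big|\int F\,\mathcal D(\chi\rho)\Big|\le Cab\,m^{3/2}n^{5/2}.$$

*Proof.* Let $R=F-\frac a2\|X\|_F^2$, so that $\|\nabla R\|_*\le abm$ almost everywhere on $\mathcal B$. Write each of the three operators as $\mathcal P=\operatorname{div}\mathcal Q$, with $\mathcal Q$ matrix-valued as specified below. Integration by parts gives
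$$\Big|\int R\,\mathcal P(\chi\rho)\Big|\le abm\int\|\mathcal Q(\chi\rho)\|\le abm\Big(\int\|\mathcal Q\rho\|+C\Big).$$
For the last step, the terms in which a derivative falls on $\chi$ are supported in $\mathcal B\setminus\frac12\mathcal B$. They are bounded there by $Cn^C\rho$, so they contribute at most $Cn^Ce^{-9n/2}\le C$.

For $\mathcal P=\Delta$, take $\mathcal Q=\nabla$. Then $\int\|\nabla\rho_v\|=v^{-1/2}\,\mathbb E\|Z\|\le Cn$.

For $\mathcal P=\Delta^2$, take $\mathcal Q=\nabla\Delta$. The heat equation gives $\Delta\rho=-2\int\rho_v\,\omega'(v)\,dv$. Since $\int|\omega'|=2/v_0$, we get $\int\|\mathcal Q\rho\|\le Cn^2$.

For $\mathcal P=\mathcal D$, the Cauchy–Binet formula shows that the symbol is $\frac12(\|\Xi\|_F^4-\operatorname{tr}[(\Xi\Xi^\top)^2])$. Take $\mathcal Q$ with symbol $\frac12(\|\Xi\|_F^2\Xi-\Xi\Xi^\top\Xi)$. Differentiating the Gaussian density at $X=\sqrt vZ$ gives
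$$\mathcal Q\rho_v=-\tfrac12v^{-3/2}\rho_v\Big[(\|Z\|_F^2-mn-2)Z-\big(ZZ^\top-(m+n+1)I\big)Z\Big].$$
By Cauchy–Schwarz, the bracket has expected operator norm at most $C\sqrt{mn}\sqrt n$. Hence $\int\|\mathcal Q\rho\|\le Cm^{1/2}n^{5/2}$.

Finally, the quadratic $F-R$ contributes $amn\int\chi\rho\ge0.9\,amn$ to the first integral and zero to the other two. ∎

For a function $g\ge0$, write $\mathbb E_\chi g=\mathbb E\int g(X+N)\chi(X)\rho(X)\,dX$. This is an integral against a measure of mass at most one. By (2), (3) and Lemma 1, we have $\mathbb E_\chi K\le Cab\,m^{3/2}n^{5/2}$. Since $m\le n$,
$$\mathbb E_\chi p_1^3\le m^2\,\mathbb E_\chi K\le Cab\,(mn)^3.\tag{6}$$

**The case $\nu\ge3$.** Lemma 1, (3) and (4) give
$$\nu(\nu-2)\,\mathbb E_\chi s_3\le Cab\,mn^2+4\,\mathbb E_\chi p_3\le Cab\big(mn^2+m^{3/2}n^{5/2}/\nu^2\big).$$
Using $s_1^3\le m^2s_3$, $\nu\le3(\nu-2)$ and $\nu\le n$, we obtain $\mathbb E_\chi(\nu s_1)^3\le Cab\,(mn)^3$. Together with (6) and Hölder's inequality,
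$$amn/2\le\mathbb E_\chi[\nu s_1+2p_1]\le C(ab)^{1/3}mn.$$
Thus $a^2\le Cb$.

**The case $\nu\le2$.** Since $F$ is convex, $\Delta F$ is a nonnegative measure. Lemma 7, averaged over $N$ and $v$, gives
$$amn/2\le\langle\Delta F,\chi\rho\rangle\le\langle\Delta F,\rho\rangle\le C\sqrt n+C\,\mathbb E\int p_1(X+N)\rho(X)\,dX.$$
Split the last integral using $\chi$ and $1-\chi$. The first part is at most $C(ab)^{1/3}mn$ by (6). For the second, $\Delta h\ge2p_1$ as measures by Lemma 6, so it is at most
$$\langle\Delta F,(1-\chi)\rho\rangle\le m\int\|\nabla((1-\chi)\rho)\|\le C,$$
by the Gaussian tail bound. Since $m\ge n/3$, we get $a\le Cn^{-3/2}+C(ab)^{1/3}$. This proves (i). ∎

#### B.2.2 Constructions

**All shapes.** Let $N=rO$ with $r\ge4$, where $O$ is uniform among matrices with orthonormal rows. For $Y=X/r$ with $X\in\mathcal B$,
$$\mathrm{msign}(O+Y)=(I+OY^\top+YO^\top+YY^\top)^{-1/2}(O+Y).$$
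Expand by the binomial series. The terms of degree at least three in $Y$ have total operator norm at most $Cr^{-3}$. The terms of degree zero and two are odd in $O$ and have mean zero. The linear term is $Y-\frac12(OY^\top O+YO^\top O)$.

Since $\mathbb E[O_{il}O_{kj}]=\delta_{ik}\delta_{lj}/n$, the linear term has mean $\kappa Y$, where $\kappa=1-\frac{m+1}{2n}\ge\frac14$. So the gain is $\kappa/r$ and the bias is $Cr^{-2}$. Take $r=C/\sqrt b$.

**Nearly square shapes.** Let $k=\nu+1\le3$ and $w\in(0,1]$. With $\xi$ as in (5) and independent Haar matrices $U\in O(m)$ and $V\in O(n)$, set
$$N=U\begin{pmatrix}rI_{m-1}&0\\0&w\xi^\top\end{pmatrix}V^\top=rO'+w\,u\xi^\top V'^\top.$$
Here $u$ is the last column of $U$, and $V'$ consists of the last $k$ columns of $V$. Put $y=V'^\top X^\top u$.

The directional derivative of $h$ at $O'$ in direction $Y$ is $\langle O',Y\rangle+|V'^\top Y^\top u|$ (Watson, 1992). Since $\mathbb EO'=0$, as $r\to\infty$ the functions $F$ converge pointwise to
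$$F_\infty(X)=\mathbb E\big[|y+w\xi|-|w\xi|\big].$$
This convex function is differentiable because $\xi$ has no atoms. When finite convex functions converge pointwise to a differentiable one, their subgradients converge uniformly on compact sets (a consequence of Rockafellar, 1970, Theorem 24.5). It therefore suffices to show that $\nabla F_\infty$ has bias $b/2$.

We have $\nabla F_\infty(X)=\mathbb E[u\,\psi(y)^\top V'^\top]$, where $\psi(y)=\mathbb E_\xi[(y+w\xi)/|y+w\xi|]$. By (5), $\psi(y)=\alpha_ky/w$ when $|y|\le w$. For all $|y|\le1$ the two sides differ by at most $2/w$. Also $\mathbb E[uy^\top V'^\top]=kX/(mn)$.

Hence $\nabla F_\infty$ has gain $k\alpha_k/(wmn)\ge1/(wn^2)$ and bias at most $2n\sup_{X\in\mathcal B}\mathbb P(|y|>w)$. This probability is zero for $w=1$. In general it is at most $6e^{-nw^2/6}$, by the spherical cap bound applied to each coordinate of $y$. Choose $w^2=\min\{1,6\log(24n/b)/n\}$. ∎

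### B.3 Proof of Theorem 3

Let $S_t=\mathrm{msign}(G_t+N_t)$, and let $W_*$ be a minimizer. Projection is nonexpansive, so with $\eta=T^{-1/2}$,
$$2\eta\langle S_t,W_t-W_*\rangle\le\|W_t-W_*\|_F^2-\|W_{t+1}-W_*\|_F^2+\eta^2m.$$
Convexity and $\|W_t-W_*\|\le2$ give
$$\mathbb E\langle S_t,W_t-W_*\rangle\ge a\,\mathbb E[f(W_t)-f^*]-2abm.$$
Sum over $t$ and use $\|W_*\|_F^2\le m$. The two rates follow from Theorem 2(ii) with $b=T^{-1/3}$ and $b=T^{-1/2}$, respectively. ∎

### B.4 Proof of Theorem 4

Let $0<\varepsilon\le c$. Call the dither *$\varepsilon$-faithful* if, for every $E\in\mathcal B$ and every finitely supported random matrix $G\in\mathcal B$,
$$\langle E,\mathbb EG\rangle\ge\varepsilon m\quad\Longrightarrow\quad\langle E,\mathbb E\Phi(G)\rangle>0.$$
We show that an unfaithful dither stalls on a segment. A faithful dither has small bias, hence small gain, and is then too slow on the ball.

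**Lemma 2.** *If the dither is not $\varepsilon$-faithful, there is a linear instance with $\mathbb E[f(W_t)-f^*]\ge\varepsilon m/20$ for all $t$ and all schedules.*

*Proof.* Take a violating pair $E,G$. Replace $E$ by an extreme point of the slice of $\mathcal B$ on which both inner products keep their values. If $k$ singular values of $E$ are below one, small perturbations of $E$ in a space of dimension $k(k+\nu)$ stay in $\mathcal B$. Extremality forces $k(k+\nu)\le2$. Since $mn\ge4$, it follows that $\|E\|_F^2\ge m/2$.

Let $\mathcal X=\{wE:|w|\le1\}$ and $f(W)=\langle\mathbb EG,W\rangle$, and let the $G_t$ be independent copies of $G$. Then $W_t=w_tE$, where
$$w_{t+1}=\mathrm{clip}_{[-1,1]}(w_t+\zeta_t),\qquad\zeta_t=-\eta_t\langle E,S_t\rangle/\|E\|_F^2.$$
The $\zeta_t$ are independent, with $\mathbb E\zeta_t\ge0$ and $|\zeta_t|\le4$. Moreover $f(W_t)-f^*\ge\varepsilon m(1+w_t)$.

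Fix $t$. The backward sums $M_j=\zeta_{t-1}+\dots+\zeta_{t-j}$, for $0\le j<t$, form a submartingale. Suppose $w_t<-1/2$, and let $t-k$ be the last earlier time at which $w\ge0$. No clipping at $+1$ occurs between these times, so $w_t\ge w_{t-j}+M_j$ for $j\le k$. Hence $M_j<1/2$ for $j\le k$, and $M_k<-1/2$.

Stop $M$ when it leaves $(-1/2,1/2)$, or at index $t-1$. The stopped value is at most $-1/2$ if $w_t<-1/2$, and is always at most $9/2$. Its mean is nonnegative, so $\mathbb P(w_t\ge-1/2)\ge1/10$. ∎

**Lemma 3.** *An $\varepsilon$-faithful dither has some gain $a>0$ with bias $C\varepsilon$.*

*Proof.* Fix $X_0$ with orthonormal rows. By duality, the nuclear-norm distance from $X$ to the ray $\mathbb R_+\Phi(X)$ equals
$$\max\{\langle E,X\rangle:E\in\mathcal B,\ \langle E,\Phi(X)\rangle\le0\}.$$
For $X\in\mathcal B$, faithfulness bounds this by $\varepsilon m$. Since $\|X_0\|_*=m$, there are $a_\pm>0$ with $\|\Phi(\pm X_0)\mp a_\pm X_0\|_*\le\varepsilon a_\pm m$.

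Take $E=X_0$, and let $G=\pm X_0$ with probabilities $(1\pm\varepsilon)/2$. Faithfulness gives $(1+\varepsilon)^2a_+>(1-\varepsilon)^2a_-$. The same holds with $a_+$ and $a_-$ exchanged. With $a=a_+$, we obtain
$$\|\Phi(\pm X_0)\mp aX_0\|_*\le C\varepsilon am.\tag{7}$$

Now let $X,E\in\mathcal B$ with $\langle E,X_0\rangle\ge m/3$. For $s=\pm1$, choose $\lambda$ so that $\langle E,X+\lambda X_0\rangle=5s\varepsilon m$. Then $|\lambda|\le4$. Let $G=X$ with probability $1/(1+|\lambda|)$, and $G=\mathrm{sign}(\lambda)X_0$ otherwise. Since $\langle sE,\mathbb EG\rangle\ge\varepsilon m$, faithfulness and (7) give
$$s\langle E,\Phi(X)+a\lambda X_0\rangle\ge-C\varepsilon am.$$
Substituting the definition of $\lambda$ and using both signs yields $|\langle E,\Phi(X)-aX\rangle|\le C\varepsilon am$.

Every $E'\in\mathcal B$ equals $3E-2X_0$ with $E=(E'+2X_0)/3$. Both $E$ and $X_0$ are covered by the last bound. Maximizing over $E'$ proves the lemma. ∎

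**Lemma 4.** *Let $E$ have orthonormal rows. Take $\mathcal X=\mathcal B$ and $f(W)=-\varepsilon\langle E,W\rangle$, with exact gradients. If $\|\Phi(-\varepsilon E)\|_*\le\mu m$ and $\mu^2T\le c$, then $\mathbb E[f(W_t)-f^*]\ge c\,\varepsilon m$ for all $t\le T$.*

*Proof.* Define
$$\mathcal N(W)=\tfrac12(3W-WW^\top W),\qquad\Psi(W)=m-\langle E,\mathcal N(W)\rangle.$$
The map $\mathcal N$ acts on singular values, with $1-\mathcal N(\sigma)=(1-\sigma)^2(2+\sigma)/2$. On $[0,1]$ it satisfies $0\le\mathcal N(\sigma)-\sigma\le1-\sigma$. Hence, for $W\in\mathcal B$,
$$0\le\Psi(W)\le m-\langle E,W\rangle+\sum_i(1-\sigma_i)\le2(m-\langle E,W\rangle)=\frac2\varepsilon(f(W)-f^*).$$
Also $\|E-\mathcal N(W)\|_F^2\le2\Psi(W)$ and $\|\mathcal N(W)-W\|_F^2\le\sum_i(1-\mathcal N(\sigma_i))\le\Psi(W)$. Therefore
$$d(W):=\|E-W\|_*\le3\sqrt{m\Psi(W)}.\tag{8}$$
It suffices to bound $u_t=\mathbb E\Psi(W_t)/m$ below by a constant. Note that $u_1=1$.

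Write $W=W_t$, $\eta=\eta_t$, $S=-S_t$, $Y=W+\eta S$ and $W'=W_{t+1}$. The matrix $S$ is independent of $W$, with $SS^\top=I$ and $\|\mathbb ES\|_*\le\mu m$. We obtain $W'$ by clipping the singular values of $Y$ at one. Let $\eta_0\le1/9$ be a small universal constant.

*Small steps, $\eta\le\eta_0$.* Let $A=(SW^\top+WS^\top)/2$, with ordered eigenvalues $\lambda_i\in[-1,1]$. In the expansion of the cubic $\Psi(W+\eta S)$, the coefficient of $\eta^2/2$ is
$$\langle E,\,W+SW^\top S+WS^\top S\rangle\ge m+2\|A\|_F^2-3d(W).$$
Since $YY^\top\preceq I+2\eta A+\eta^2I$, we have $\sigma_i(Y)-1\le\eta\lambda_i+\eta^2/2$. Projection therefore lowers $\Psi$ by at most
$$\|\mathcal N(W')-\mathcal N(Y)\|_*\le\tfrac32\eta^2\sum_i(\lambda_i)_+^2+C\eta^3m.$$
Use $2\lambda^2-3\lambda_+^2\ge-(1+\lambda)/2$ and $\operatorname{tr}A=\langle W,S\rangle$ to get
$$\Psi(W')\ge\Psi(W)+\eta\langle\nabla\Psi(W),S\rangle+\tfrac{\eta^2}4\big(m-\langle W,S\rangle-6d(W)\big)-C\eta^3m.$$
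Since $\|\nabla\Psi(W)\|\le3$, taking expectations and using (8) gives
$$u_{t+1}\ge u_t-4\eta\mu+\tfrac{\eta^2}4\big(1-18\sqrt{u_t}-C\eta\big)\ge u_t+\eta^2\big(\tfrac1{16}-81u_t\big)-64\mu^2.$$
The second step uses $18\sqrt u\le\frac14+324u$, $C\eta_0\le\frac14$ and $4\eta\mu\le\eta^2/16+64\mu^2$. As $81\eta^2\le1$, we conclude that
$$u_{t+1}\ge\min\{u_t,1/1296\}-64\mu^2.$$

*Large steps, $\eta_0<\eta\le2$.* Since $\|Y\|\le3$,
$$\langle W',Y-W'\rangle=\|Y-W'\|_*\ge\tfrac12\|Y-W'\|_F^2.$$
Since $\|W\|_F^2\le m$ and $m-\|W'\|_F^2\le2d(W')$,
$$\langle W',W'-W\rangle\ge\tfrac12\|W'-W\|_F^2-d(W').$$
Adding these gives $\eta\langle W',S\rangle\ge\eta^2m/4-d(W')$. The left side is at most $\eta\langle E,S\rangle+2d(W')$. By (8), $9\sqrt{u_{t+1}}\ge\eta_0^2/4-2\mu$, so $u_{t+1}$ is at least a universal constant.

By induction, $u_t\ge c_0-64\mu^2t$ for a universal $c_0>0$. ∎

**Proof of (i).** Let $\varepsilon$ be $c_1$ times the rate in Theorem 4(i), where $c_1$ is a small universal constant. If the dither is not $\varepsilon$-faithful, apply Lemma 2. Otherwise Lemma 3 gives $\|\Phi(-\varepsilon E)\|_*\le\mu m$ with $\mu=Ca\varepsilon$. By Theorem 2(i),
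$$\mu^2T\le C\big(\varepsilon^3+\mathbf 1_{\{\nu\le2\}}\,\varepsilon^2n^{-3}\big)T\le Cc_1^2,$$
so Lemma 4 applies.

**Proof of (ii).** Suppose the dither is $\varepsilon$-faithful for all small $\varepsilon$. The gains in Lemma 3 are bounded, since $\|\Phi\|\le1$. Letting $\varepsilon\to0$ along a subsequence shows that $\Phi$ is linear on $\mathcal B$, which contradicts Theorem 1. Hence Lemma 2 applies for some $\varepsilon>0$. ∎

### B.5 Technical Lemmas

Let $\phi_\tau(X)=\log\det(I+\tau^{-2}XX^\top)\ge0$. Since $\int_0^\infty\log(1+\sigma^2/\tau^2)\,d\tau=\pi\sigma$,
$$h=\frac1\pi\int_0^\infty\phi_\tau\,d\tau.\tag{9}$$
We also use the standard Jacobian of the singular value decomposition, which up to a constant is
$$\mathcal J=\prod_i\sigma_i^\nu\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$

**Lemma 5.** *Let $P=(\tau^2I+XX^\top)^{-1}$ and $Q=(\tau^2I+X^\top X)^{-1}$. Then*
$$\Omega_{IJ}^2\phi_\tau=4\tau^4\det P_{II}\det Q_{JJ},$$
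*and (3) holds.*

*Proof.* First let $Z$ be a $2\times2$ matrix variable, with Cayley operator $\Omega$. Put $\delta=\det Z$ and $D=\det(I+ZZ^\top)=1+\|Z\|_F^2+\delta^2$. The chain and product rules read
$$\Omega\,g(u)=g'(u)\,\Omega u+g''(u)\det\nabla u,\qquad\Omega(uv)=u\,\Omega v+v\,\Omega u+\langle\operatorname{cof}\nabla u,\nabla v\rangle.$$
We have $\Omega\delta=2$, $\operatorname{cof}\nabla\delta=Z$, $\Omega D=6\delta$ and $\det\nabla D=4\delta D$. Thus $\Omega\log D=2\delta/D$ and $\Omega(1/D)=2\delta/D^2$. It follows that
$$\Omega^2\log D=2\Big(\frac{2\delta^2}{D^2}+\frac2D-\frac{2\|Z\|_F^2+4\delta^2}{D^2}\Big)=\frac4{D^2}.$$

In general, $\phi_\tau=\log\det M+\text{const}$, where
$$M=\begin{pmatrix}\tau I&X\\-X^\top&\tau I\end{pmatrix}.$$
The diagonal blocks of $M^{-1}$ are $\tau P$ and $\tau Q$. The symmetric part of $M$ is positive definite, and transposing $M$ is the same as conjugating it by $\mathrm{diag}(I,-I)$. Both properties pass to inverses and to principal submatrices. So the Schur complement of $M$ on the four indices of $I$ and $J$ has the form
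$$\begin{pmatrix}A&Y\\-Y^\top&B\end{pmatrix},$$
with $A,B$ symmetric and positive definite. The matrices $A$, $B$ and $Y-X_{IJ}$ do not depend on $X_{IJ}$.

Set $Z=A^{-1/2}YB^{-1/2}$. As a function of $X_{IJ}$, we have $\phi_\tau=\log D(Z)+\text{const}$, and $\Omega_{IJ}=(\det A\det B)^{-1/2}\Omega$. Hence
$$\Omega_{IJ}^2\phi_\tau=\frac4{D^2\det A\det B}.$$
Inverting the Schur complement gives $\det(\tau P_{II})=1/(D\det A)$ and $\det(\tau Q_{JJ})=1/(D\det B)$. This proves the identity.

Sum over $I,J$, pair with a nonnegative test function, and apply (9) and Tonelli's theorem. We obtain $\mathcal Dh=K$ with
$$K=\frac4\pi\int_0^\infty\tau^4e_2(P)\,e_2(Q)\,d\tau,$$
where $e_2$ is the second elementary symmetric function of the eigenvalues.

The eigenvalues of $P$ are $\lambda_i=(\tau^2+\sigma_i^2)^{-1}\le\tau^{-2}$. Those of $Q$ are the same, together with $\nu$ copies of $\tau^{-2}$. We use two elementary integrals:
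$$\int_0^\infty\tau^2\lambda_i\lambda_j\,d\tau=\frac\pi{2(\sigma_i+\sigma_j)},\qquad\int_0^\infty\tau^4\lambda_i^2\lambda_j^2\,d\tau=\frac\pi{4(\sigma_i+\sigma_j)^3}.$$
For each $i<j$ we have $e_2(Q)\ge\binom{\nu+2}2\lambda_i\lambda_j$. This gives $K\ge\binom{\nu+2}2p_3$.

For the other bound, assume $m\ge2$ and that $X$ has full rank. Let $g(\tau)=\tau^2e_2(P)\le m^2/(2\tau^2)$. Then $\int g=\pi p_1/2$ and $K\ge\int g^2$. Splitting the first integral at $r=m^2/p_1$ gives $\pi p_1/2\le\sqrt{rK}+p_1/2$. Hence $K\ge p_1^3/m^2$. ∎

**Lemma 6.** *The identities (4) hold in the sense of distributions. For every $\nu$, $\Delta h\ge2p_1$ as measures.*

*Proof.* For a function $u$ of the singular values,
$$\Delta u=\mathcal J^{-1}\sum_i\partial_i(\mathcal Ju_i)=\sum_i\Big(u_{ii}+\frac{\nu u_i}{\sigma_i}\Big)+2\sum_{i<j}\frac{\sigma_iu_i-\sigma_ju_j}{\sigma_i^2-\sigma_j^2}.$$
This gives $\Delta h=\nu s_1+2p_1$. With $L=\sum_{i<j}[\sigma_i\sigma_j(\sigma_i+\sigma_j)]^{-1}$, it also gives
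$$\Delta s_1=(2-\nu)s_3+2L,\qquad\Delta p_1=2p_3-\nu L.$$
In the second formula, the terms involving three different singular values $x,y,z$ add up to
$$\frac{-2\sum_{\rm cyc}(x+y)(z^2-xy)}{(x+y)^2(y+z)^2(z+x)^2}=0.$$
Both formulas in (4) therefore hold pointwise for every $\nu$. By continuity they hold at all full-rank matrices, where $h$ is smooth. Since $h$ is convex, $\Delta h$ is a nonnegative measure, and the inequality follows.

It remains to exclude singular parts. The matrix $V=P^{1/2}[X,\tau I]$ has orthonormal rows, and
$$\phi_\tau(X+Y)-\phi_\tau(X)=\log\det\big[(V+P^{1/2}[Y,0])(V+P^{1/2}[Y,0])^\top\big].$$
So for $k\in\{2,4\}$, the $k$-th derivatives of $\phi_\tau$ are $O_{m,n}((\tau^2+\sigma_m^2)^{-k/2})$. Their absolute integrals over $\tau$ are $O_{m,n}(\sigma_m^{1-k})$. By the formula for $\mathcal J$, this is locally integrable in $X$ when $\nu\ge k-1$. Fubini's theorem in (9) then identifies the distributional derivatives with the pointwise ones. ∎

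**Lemma 7.** *Let $\nu\le2$, and let $\varrho$ be the density of $Y=N+\sqrt vZ$, with $N$ fixed and $Z$ standard Gaussian. Then*
$$\langle\Delta h,\varrho\rangle\le C\big(v^{-1/2}+\mathbb E\,p_1(Y)\big).$$

*Proof.* Multiplying $Y$ on both sides by independent Haar orthogonal matrices changes neither side of the inequality. After doing so, $\varrho(Y)=e^{-\|Y\|_F^2/(2v)}g(Y)$, where $g$ is an orthogonally invariant mixture of exponentials of linear functions. Thus $g$ is even and convex in $\sigma_m$, and so nondecreasing for $\sigma_m\ge0$.

Given the other singular values, $\sigma_m$ has density
$$q(x)\propto x^\nu\,e^{-x^2/(2v)}\prod_{i<m}\Big(1-\frac{x^2}{\sigma_i^2}\Big)\,g(\sigma_1,\dots,\sigma_{m-1},x),\qquad0\le x<\sigma_{m-1}.$$
Write $\langle\Delta h,\varrho\rangle=-\int\langle\nabla h,\nabla\varrho\rangle$ in singular value coordinates, and integrate by parts in the direction $(1,\dots,1)$. We have $\sum_i\partial_i\log\mathcal J=\nu s_1+2p_1$, and the only boundary term is at $\sigma_m=0$. Hence
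$$\langle\Delta h,\varrho\rangle=\mathbb E\big[\nu s_1+2p_1+q(0)\big].$$

Define $r$ by $1/r=2(v^{-1/2}+\sum_{i<m}\sigma_i^{-1})$. For $x\le r$, the two middle factors of $q$ have product in $[3/4,1]$. So $q(x)\le\frac43(x/y)^\nu q(y)$ whenever $x\le y\le r$. Averaging over $y\in[r/2,r]$ gives
$$q(x)\le\frac8{3r}\Big(\frac{2x}r\Big)^\nu\qquad(0\le x\le r/2).$$
For $\nu\in\{0,1,2\}$, it follows that $q(0)+\nu\int q(x)x^{-1}dx\le C/r$, where the second term is absent if $\nu=0$. Finally,
$$\sum_{i<m}\sigma_i^{-1}\le2\sum_{i<m}(\sigma_i+\sigma_m)^{-1}\le2p_1,$$
which bounds both $1/r$ and the remaining terms of $\nu s_1$ as required. ∎
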